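# Proximal Methods with Bregman Distances for VIP on Hadamard Manifolds: A Short Proof of a Corrected Theorem and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira stated that the proximal method with Bregman distances converges, for a solvable monotone Variational Inequality Problem (VIP) on a Hadamard manifold, under either of two conditions. Under the second condition we prove their statement in full, directly from the definitions. Under the first we show that it is false. It fails on $\mathbb R$ when the parameters grow quickly, and on $\mathbb H^2\times\mathbb R^2$ with a constant parameter. We give a short proof of this case under two added hypotheses: null sectional curvature, and a bounded subsequence of parameters. Neither hypothesis can simply be omitted.

**Keywords:** Proximal point methods, Bregman distances, Hadamard manifolds, monotone vector fields, periodic orbits.

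## 1 Introduction

Let $X$ be a nonempty closed convex subset of a Hadamard manifold $M$, and let $V:M\rightrightarrows TM$ be a multivalued vector field. The Variational Inequality Problem asks for $x^*\in X$ and $v^*\in V(x^*)$ with

$$(VIP)\qquad \langle v^*,\exp_{x^*}^{-1}x\rangle\ge 0,\quad\forall x\in X.$$

Its study on Hadamard manifolds began with Németh [8]. The proximal point method based on the Riemannian distance was analyzed by Ferreira and Oliveira [5] for convex functions, and by Li, López and Martín-Márquez [7] for monotone fields. In Euclidean spaces, Eckstein [4] proved convergence for maximal monotone operators with a Bregman distance $D_h$ in place of the squared distance.

Papa Quiroz and Oliveira [9] combined these two lines of work in the iteration

$$0\in V(x^k)+\lambda_k\,\partial D_h(\cdot,x^{k-1})(x^k),\qquad \lambda_k>0. \tag{1.1}$$

Let $S$ be the zone of the Bregman function $h$, and let $X^*$ be the solution set. Their main result, [9, Theorem 6.2], assumes that $V$ is monotone, that $X^*\cap\bar S\neq\emptyset$, and that the iterates exist in $\operatorname{int}(X)\cap S$. It asserts convergence to a solution under either of the following conditions:

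**(i)** $V$ is maximal monotone and $\overline{\operatorname{dom}V}\subseteq \operatorname{int}(X)\cap S$;

**(ii)** $D_h(x^*,x^k)\to0$ for some $x^*\in X^*\cap\bar S$.

Their proof starts from the claim that the functions $x\mapsto\langle v,\exp_y^{-1}x\rangle$ are affine [9, Proposition 2.1]. Kristály, Li, López-Acedo and Nicolae [6, Theorem 2.1] showed that this holds for all $v\in T_yM$ exactly when $M$ has null sectional curvature; see also [2, 14]. This invalidates the proof on curved manifolds, but does not decide whether (1.1) converges there. A later article [10] is restricted in its title to null curvature. We have not consulted it, and our comments concern [9] only. Recently, Sharma and Reich [12] proved convergence, under an additional convexity assumption, for a different Bregman iteration designed for equilibrium problems.

**The theorem of [9] cannot be proved at its stated strength, because case (i) is false.** In the present work we prove the following.

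- Case (ii) holds as stated, on every Hadamard manifold and for all positive parameters.
- Case (i) holds if $M$ has null curvature and $\liminf\lambda_k<\infty$, even without two of the six axioms on $h$. By [6], this covers every manifold on which the starting claim of [9] is true.
- Case (i) fails if either added hypothesis is omitted. In particular, (1.1) can be periodic on $\mathbb H^2\times\mathbb R^2$ with $\lambda_k=1$. We know of no earlier example of this kind.

Our convergence proof uses none of the auxiliary results of [9]. Its scheme is classical. The Euclidean result with bounded parameters is Eckstein's [4], and the one identity we need is the three-point identity of Chen and Teboulle [1]. The simplification is to pass to the limit in two consecutive iterates at once, inside a compact subset of $S$. Continuity then replaces the sequential axioms on $h$ used in [9, 12], and no separate theorem on Fejér convergence or on closed graphs is required.

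Sections 2, 3 and 4 fix the notation for manifolds, Bregman distances and the algorithm. Section 5 contains the whole convergence proof. Section 6 gives the counterexamples, and Section 7 concludes.

## 2 Some Facts on Riemannian Geometry

Throughout, $M$ is a Hadamard manifold: a complete, simply connected, finite dimensional Riemannian manifold of nonpositive sectional curvature. We use the following standard facts, see [3, 11].

- Closed bounded sets are compact.
- Each $\exp_x$ is a diffeomorphism, and $\exp_x^{-1}y$ is smooth in $(x,y)$.
- The function $\frac12d^2(\cdot,y)$ has gradient $-\exp_x^{-1}y$ at $x$, and its Hessian is at least the identity $I$.
- If the curvature is null, then $M$ is isometric to $\mathbb R^n$, where $\exp_x^{-1}y=y-x$.

Convexity is always understood along geodesics.

**Definition 2.1** *A field $V:M\rightrightarrows TM$ is* monotone *if*

$$\langle v,\exp_x^{-1}y\rangle+\langle w,\exp_y^{-1}x\rangle\le0\qquad\text{whenever } v\in V(x),\ w\in V(y). \tag{2.1}$$

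*It is* maximal monotone *if, in addition, no pair can be added to its graph without violating (2.1).*

This agrees with the definition in [9], since parallel transport from $x$ to $y$ sends $\exp_x^{-1}y$ to $-\exp_y^{-1}x$. By the gradient formula above, (2.1) says that $\frac12d^2(x,y)$ has nonnegative derivative when $x$ and $y$ move with velocities $v$ and $w$.

## 3 Bregman Distances on Hadamard Manifolds

Let $S\subseteq M$ be nonempty, open and convex. For $h:\bar S\to\mathbb R$ differentiable on $S$, put

$$D_h(x,y)=h(x)-h(y)-\langle\operatorname{grad}h(y),\exp_y^{-1}x\rangle,\qquad x\in\bar S,\ y\in S.$$

**Definition 3.1** ([9]) *We write $h\in\mathcal{GB}$ if* **a**–**d** *below hold, and $h\in\mathcal B$ if* **a**–**f** *hold.*

**a.** $h$ is continuous on $\bar S$.

**b.** $h$ is strictly convex on $\bar S$.

**c.** $h$ is of class $C^1$ on $S$.

**d.** The functions $D_h(\cdot,y)$, $y\in S$, and $D_h(x,\cdot)$, $x\in\bar S$, have bounded sublevel sets.

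**e.** If $y^k\to y^*\in\bar S$, then $D_h(y^*,y^k)\to0$.

**f.** If $y^k\to y^*\in\bar S$, $\{z^k\}$ is bounded and $D_h(z^k,y^k)\to0$, then $z^k\to y^*$.

Let $h\in\mathcal{GB}$. A strictly convex function of one variable lies strictly above each tangent line away from the point of contact. Hence $D_h(x,y)\ge0$, with equality only for $x=y$.

Denote by $G(x,y)$ the gradient of $D_h(\cdot,y)$ at $x\in S$. Then $G(x,x)=0$, and by **c** both $D_h$ and $G$ are continuous on $S\times S$.

## 4 The Algorithm

The subdifferential in (1.1) is that of Fenchel: $s\in\partial F(x)$ means that $F(z)\ge F(x)+\langle s,\exp_x^{-1}z\rangle$ for all $z$. If $F$ is differentiable at $x$, differentiating along the geodesics through $x$ shows that $\partial F(x)\subseteq\{\operatorname{grad}F(x)\}$. Equality holds if $F$ is also convex.

**PBM Algorithm** ([9])

*Initialization:* Choose $x^0\in\operatorname{int}(X)\cap S$ and parameters $\lambda_k>0$.

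*Main step, $k\ge1$:* Stop if $0\in V(x^{k-1})$. Otherwise take $x^k\in X\cap\bar S$ satisfying (1.1).

We keep the two standing assumptions of [9].

**Assumption GA:** Each step yields a point $x^k\in\operatorname{int}(X)\cap S$.

**Assumption 1:** $X^*\cap\bar S\ne\emptyset$.

If the algorithm stops, it has found a solution. As in [9], we therefore consider infinite sequences. Under GA, (1.1) gives

$$g^k:=-\lambda_kG(x^k,x^{k-1})\in V(x^k),\qquad k\ge1. \tag{4.1}$$

## 5 Convergence for Monotone Vector Fields

**Theorem 5.1** *Let $V$ be monotone, and let Assumptions GA and 1 hold. The sequence $\{x^k\}$ converges to a solution of the (VIP) in each of the following cases.*

**A.** *Condition* (i) *holds, $h\in\mathcal{GB}$, $M$ has null sectional curvature, and $\liminf\lambda_k<\infty$.*

**B.** *Condition* (ii) *holds and $h\in\mathcal B$.*

**Proof. A.** Put $C=\overline{\operatorname{dom}V}\subseteq\operatorname{int}(X)\cap S$. Every solution lies in $\operatorname{int}(X)$, so its vector $v^*$ vanishes. Conversely, every zero of $V$ lies in $X$ and is a solution. Thus $X^*$ is the set of zeros of $V$, and it is nonempty by Assumption 1.

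Identify $M$ with $\mathbb R^n$, so that $G(x,y)=\operatorname{grad}h(x)-\operatorname{grad}h(y)$. For any zero $p$, the definition of $D_h$ and monotonicity give

$$
\begin{aligned}
D_h(p,x^{k-1})-D_h(p,x^k)-D_h(x^k,x^{k-1})
&=\langle\operatorname{grad}h(x^k)-\operatorname{grad}h(x^{k-1}),\,p-x^k\rangle\\
&=\lambda_k^{-1}\langle g^k,x^k-p\rangle\ \ge\ 0.
\end{aligned}\tag{5.1}
$$

Hence $D_h(p,x^k)$ is nonincreasing and $D_h(x^k,x^{k-1})\to0$. By **d** and (4.1), the points $x^k$, $k\ge1$, stay in a compact subset of $C$.

Choose a subsequence along which $\lambda_k$ is bounded and $(x^k,x^{k-1})\to(\bar x,\bar y)\in C\times C$. By continuity $D_h(\bar x,\bar y)=0$. So $\bar y=\bar x$, and (4.1) gives $g^k\to0$ along this subsequence. Applying (2.1) to $(x^k,g^k)$ and passing to the limit, we get

$$\langle w,\exp_y^{-1}\bar x\rangle\le0\qquad\text{for all } y\in M,\ w\in V(y).$$

By maximality, $0\in V(\bar x)$.

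We may therefore take $p=\bar x$. The sequence $D_h(\bar x,x^k)$ is nonincreasing and tends to $0$ along the subsequence, so it tends to $0$. Every cluster point $z$ of $\{x^k\}$ lies in $C\subseteq S$, so it satisfies $D_h(\bar x,z)=0$. Hence $x^k\to\bar x$.

**B.** Since $D_h(x^*,x^k)$ is bounded, **d** shows that $\{x^k\}$ is bounded. If a subsequence converges to $\bar x\in\bar S$, then **f**, with the constant sequence $z^k=x^*$, gives $\bar x=x^*$. Hence $x^k\to x^*$. ■

**Remark 5.1** Null curvature enters only in (5.1). So case A remains valid on any Hadamard manifold, for those sequences for which the left side of (5.1) is nonnegative for all $k$ and all zeros $p$.

**Remark 5.2** Case A uses neither **e** nor **f**. The redundancy of **f** in Euclidean spaces was already shown by Solodov and Svaiter [13]. Case B uses neither monotonicity nor (1.1), whereas its proof in [9] relies on a descent inequality that can fail on curved manifolds, see Remark 6.1.

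## 6 Nonconvergence for Monotone Vector Fields

In this section $X=S=M$, so condition (i) just says that $V$ is maximal monotone. Both constructions satisfy all the hypotheses of [9, Theorem 6.2] with condition (i).

### 6.1 Unbounded parameters

**Example 6.1** Take $M=\mathbb R$, $h(x)=x^2/2$, $V(x)=\{x\}$, $x^0=1$ and $\lambda_k=k(k+2)$. Then (1.1) reads $x^k+\lambda_k(x^k-x^{k-1})=0$, so

$$x^k=\frac{k(k+2)}{(k+1)^2}\,x^{k-1}=\frac{k+2}{2(k+1)}\longrightarrow\frac12 .$$

The only solution of the (VIP) is $0$. This is the familiar failure of the proximal method when the step sizes $1/\lambda_k$ are summable.

### 6.2 A periodic orbit with a constant parameter

Let $\mathbb H^2$ be the hyperbolic plane of curvature $-1$.

**Theorem 6.1** *Let $X=S=M=\mathbb H^2\times\mathbb R^2$ and $\lambda_k=1$ for all $k$. There exist a smooth $h\in\mathcal B$, a maximal monotone field $V$ having a zero, and a point $x^0$ such that:*

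1. *every function $D_h(\cdot,x^{k-1})$ is strictly convex, and every step (1.1) has exactly one solution;*
2. *the algorithm never stops, and $\{x^k\}$ is periodic and not constant.*

**Proof.** Fix $o\in M$. In the two factors take polar coordinates $(r,\varphi)$ and $(\rho,\psi)$ about the components of $o$. The metric is

$$dr^2+\sinh^2r\,d\varphi^2+d\rho^2+\rho^2d\psi^2 .$$

Let $\sigma_t$ be the isometry that adds $t$ to both angles. Put $q=1/10$, and let $c(t)$ be the point $(r,\varphi,\rho,\psi)=(q,t,q,t)$. The iterates will lie on the closed curve $c$.

*Step 1: the function $h$.* Take a smooth function $\chi$, compactly supported in $(0,\infty)^2$ and equal to $1$ near $(q,q)$. Set

$$h=\tfrac12(r^2+\rho^2)+\varepsilon\,\chi(r,\rho)\sin(\varphi-\psi).$$

This function is smooth and invariant under every $\sigma_t$. Its first term is $\frac12d^2(o,\cdot)$, whose gradient at $c(0)$ has norm $\sqrt2/10$. Its second term has compact support. We can therefore fix $\varepsilon>0$ so small that

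$$\operatorname{Hess}h\ge\tfrac12I\ \text{ on } M,\qquad \|\operatorname{grad}h(c(0))\|\le\tfrac15 .$$

Taylor's formula along geodesics gives $D_h(x,y)\ge\frac14d^2(x,y)$, which implies **d** and **f**. Axiom **e** holds by continuity. Thus $h\in\mathcal B$.

*Step 2: the function $F=D_h(\cdot,c(0))$ is strictly convex.* Write $F=h-h(c(0))-\ell$, where

$$\ell(x)=\langle\operatorname{grad}h(c(0)),\exp_{c(0)}^{-1}x\rangle.$$

The function $\ell$ is the sum of an affine function on $\mathbb R^2$ and a function $\mu R\cos\Phi$ on $\mathbb H^2$. Here $0\le\mu\le\frac15$, and $(R,\Phi)$ are suitable polar coordinates about the first component of $c(0)$. In the orthonormal frame $\partial_R,\ \partial_\Phi/\sinh R$, the Hessian of the smooth function $R\cos\Phi$ is

$$\begin{pmatrix}0&A\sin\Phi\\ A\sin\Phi&B\cos\Phi\end{pmatrix},\qquad A=\frac{R\coth R-1}{\sinh R},\quad B=\coth R-\frac R{\sinh^2R}.$$

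We have $A,B\in[0,1]$, because

$$\coth R=1+\frac{e^{-R}}{\sinh R}\qquad\text{and}\qquad e^{-R}\sinh R\le\tanh R\le R\le\sinh R .$$

So this Hessian has norm at most $2$, and by continuity the same bound holds at $R=0$. Hence $\operatorname{Hess}F\ge(\frac12-\frac25)I>0$ on $M$.

*Step 3: the gradient of $F$ along $c$.* The function $\ell$ is linear along each geodesic through $c(0)$. So at $c(0)$ we have $\operatorname{grad}F=0$ and $\operatorname{Hess}F=\operatorname{Hess}h$. For $Y=\partial_r$ or $Y=\partial_\rho$, it follows that

$$\frac d{dt}\Big|_{t=0}\langle\operatorname{grad}F,Y\rangle_{c(t)}=\operatorname{Hess}h(c',Y)=c'(Yh)-(\nabla_{c'}Y)h .$$

Along $c$ we have $Yh=q$, $\partial_\varphi h=\varepsilon$ and $\partial_\psi h=-\varepsilon$. Moreover,

$$\nabla_{c'}\partial_r=(\coth q)\,\partial_\varphi,\qquad \nabla_{c'}\partial_\rho=q^{-1}\partial_\psi .$$

The two derivatives are therefore $-\varepsilon\coth q$ and $\varepsilon/q$. Write

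$$-\operatorname{grad}F(c(\theta))=a\,\partial_r-b\,\partial_\rho+\alpha\,\partial_\varphi+\beta\,\partial_\psi . \tag{6.1}$$

As $\theta\to0$, we obtain

$$a=\varepsilon\theta\coth q+O(\theta^2),\qquad b=\varepsilon\theta/q+O(\theta^2).$$

Now $\coth q>1/q$, and this is where the curvature acts. We can thus fix $\theta=2\pi/N$, with an integer $N\ge2$ so large that $a>b>0$. Let $W$ be the vector field near $c$ with the constant coefficients in (6.1). It is invariant under every $\sigma_t$.

*Step 4: the field $V$.* We claim that the pairs $(o,0)$ and $(c(t),W(c(t)))$, $t\in\mathbb R$, form a monotone graph. We use the interpretation of (2.1) given in Section 2.

Let the points of $c$ follow the flow of $W$ for a time $\tau$. Their radii become $r=q+a\tau$ and $\rho=q-b\tau$. In each factor, the angle between any two of them is unchanged.

For the fixed point $o$ and a point of $c$,

$$\frac d{d\tau}\Big|_{\tau=0}\tfrac12(r^2+\rho^2)=q(a-b)>0 .$$

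For the points starting at $c(s)$ and $c(t)$, put $u=|\sin\frac{t-s}2|$. Their distance in $\mathbb R^2$ is $2u\rho$. Their distance in $\mathbb H^2$ is $2m$, where $\sinh m=u\sinh r$ by the hyperbolic law of sines. At $\tau=0$, the inequalities $\sinh(uq)\le u\sinh q\le\sinh q$ give $uq\le m\le q$. Consequently

$$\frac{dm}{d\tau}=\frac{au\cosh q}{\cosh m}\ge au,$$

and the derivative of half the squared distance in $M$ is

$$\frac d{d\tau}\Big|_{\tau=0}\big(2m^2+2u^2\rho^2\big)=4m\frac{dm}{d\tau}-4u^2qb\ \ge\ 4u^2q(a-b)\ \ge\ 0 .$$

This proves the claim. The union of a chain of monotone graphs is monotone, so Zorn's lemma extends this graph to a maximal monotone field $V$. In particular $0\in V(o)$, and Assumption 1 holds.

*Step 5: the iterates.* Put $x^k=c(k\theta)$, a nonconstant sequence of period $N$. By invariance of $h$,

$$F_k:=D_h(\cdot,x^{k-1})=F\circ\sigma_{-(k-1)\theta}.$$

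So $F_k$ is strictly convex, and (6.1) gives $\partial F_k(x^k)=\{-W(x^k)\}$. Since $W(x^k)\in V(x^k)$, the point $x^k$ satisfies (1.1) with $\lambda_k=1$, and GA holds.

Suppose that $x\ne z$ both solve step $k$. Then $-\operatorname{grad}F_k(x)\in V(x)$ and $-\operatorname{grad}F_k(z)\in V(z)$. Strict convexity gives

$$\langle\operatorname{grad}F_k(x),\exp_x^{-1}z\rangle+\langle\operatorname{grad}F_k(z),\exp_z^{-1}x\rangle<0,$$

which contradicts (2.1). So $x^k$ is the only solution.

Finally, if $0\in V(x^{k-1})$, then $x^{k-1}\neq x^k$ would be a second solution of step $k$. Hence the algorithm never stops. ■

**Remark 6.1** In this example $D_h(o,x^k)$ is constant, while $D_h(x^k,x^{k-1})>0$. So the descent inequality of [9, Theorem 6.1] also fails.

**Remark 6.2** In [9], $G(x,y)$ is identified with $\operatorname{grad}h(x)-P_{y\to x}\operatorname{grad}h(y)$, where $P$ is parallel transport. Defining the iteration by (4.1) with this expression does not restore the theorem.

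Indeed, for $y=c(0)$ the expression is a smooth field that vanishes at $c(0)$ and has covariant derivative $\operatorname{Hess}h$ there. These are the only properties of $\operatorname{grad}F$ used in Step 3. Steps 3 and 4 then give a maximal monotone field with a zero for which, by invariance, $x^k=c(k\theta)$ satisfies the modified iteration. The algorithm again never stops, since

$$\langle W(x^k),\exp_{x^k}^{-1}x^{k-1}\rangle=D_h(x^k,x^{k-1})+D_h(x^{k-1},x^k)>0,$$

which by (2.1) excludes $0\in V(x^{k-1})$.

## 7 Conclusion

Case (ii) of the theorem of Papa Quiroz and Oliveira follows from axioms **d** and **f** alone. Case (i) is false as stated. With null curvature and a bounded subsequence of parameters, it follows from one identity and one compactness argument. Section 6 shows that neither of these two hypotheses can be deleted. We do not claim that they are the weakest possible. In particular, we have not determined whether every curved Hadamard manifold carries an example like that of Theorem 6.1.
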